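# On the Order of Label Dependence Needed for Bayes-optimal Multi-Label Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-label classifiers are commonly grouped into first-order, second-order and high-order methods, according to the number of labels whose joint behavior they model. For the F-measure, the Jaccard index and subset accuracy, it has remained open how much each order can achieve. We address this question through the smallest worst-case regret that is attainable from the joint distributions of at most $k$ out of $m$ labels, without any distributional assumption. We first consider the F-measure. As $m$ grows, this regret converges to $2-\sqrt2$ for $k=1$, and to $1/2$ whenever $2\le k=o(\sqrt m)$. Pairwise dependence therefore helps, whereas all further orders below $\sqrt m$ add nothing in the limit. For the other two measures, the value $1/2$ is already attained at $k=1$. Subsequently, we show for all three measures that the regret vanishes if and only if $k/\sqrt m\to\infty$, and we determine its exact exponential rate. In particular, the smallest order that guarantees regret $\varepsilon$ is $(1+o(1))\sqrt{2m\ln(1/\varepsilon)}$ when $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(m)$. The same results describe the best possible surrogate losses whose terms involve at most $k$ labels each.

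**Keywords:** multi-label classification, label dependence, regret, Bayes-optimal predictions, F-measure, Jaccard index, polynomial approximation

## 1. Introduction

Exploiting dependence between labels is a central concern in multi-label classification (MLC), and the standard taxonomy of the field sorts algorithms by the *order* of the dependence they use (Zhang and Zhang, 2010; Zhang and Zhou, 2014). Binary relevance looks at one label at a time. Calibrated label ranking (Fürnkranz et al., 2008) and pairwise conditional random fields (Ghamrawi and McCallum, 2005) look at pairs, and RAkEL (Tsoumakas and Vlahavas, 2007) looks at subsets of a chosen size $k$. Zhang and Zhou (2014) name the lack of a formal account of label correlations as an open issue of the field. This article treats a basic instance of that issue: which order is needed in order to predict almost optimally?

The answer depends on the performance measure. We identify the ground truth $y$ and the prediction $h$ with subsets of $[m]=\{1,\dots,m\}$, or with their indicator vectors. For the Hamming loss, the marginal probabilities of single labels suffice (Dembczyński et al., 2012). This is not the case for subset accuracy, the Jaccard index and the F-measure,

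$$
A(y,h)=\mathbb 1[y=h],\qquad J(y,h)=\frac{|y\cap h|}{|y\cup h|},\qquad F(y,h)=\frac{2|y\cap h|}{|y|+|h|},
$$

where $0/0=1$. Note that $0\le A\le J\le F\le1$.

Existing results mostly concern particular first-order methods or particular distributions. Dembczyński et al. (2012) showed that the marginal modes have worst-case regret $1/2$ for subset accuracy. For independent labels, the marginals determine the F-measure maximizer (Lewis, 1995; Ye et al., 2012; Dai and Li, 2023), and Gasse and Aussem (2016) exploit independence between groups of labels. For arbitrary distributions, Waegeman et al. (2013) showed that the marginals do not determine this maximizer, and that wrongly assuming independence has a worst-case regret tending to one. As far as we know, the best attainable regret for the F-measure and the Jaccard index has not been determined even for $k=1$.

A second line of work counts parameters. The F-measure can be maximized from $m^2+1$ parameters of the distribution (Waegeman et al., 2013), and the number of outputs needed by consistent convex surrogates has been studied by Zhang et al. (2020) and Zhang (2026a,b). The quadratic count is sometimes summarized by saying that the F-measure calls for pairwise label probabilities (Nguyen et al., 2020). However, the number of parameters says little about their order, since these parameters involve the size of the entire label set.

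Our results are collected in the following table. It shows the smallest worst-case regret of a method of order $k$ as $m\to\infty$.

| Order | Subset accuracy | Jaccard index | F-measure |
|---|---|---|---|
| $k=1$ | $1/2$ | $1/2$ | $2-\sqrt2$ |
| $2\le k=o(\sqrt m)$ | $1/2$ | $1/2$ | $1/2$ |
| $k=\Theta(\sqrt m)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $k/\sqrt m\to\infty$, $k<m$ | $e^{-(1+o(1))mI(k/m)}$ | $e^{-(1+o(1))mI(k/m)}$ | $e^{-(1+o(1))mI(k/m)}$ |

Here

$$
I(x)=\int_0^x\operatorname{artanh}(t)\,dt=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}2 .
$$

The ratio $I(x)/x^2$ increases continuously from $1/2$ to $\ln2$ on $[0,1]$.

The scale $\sqrt m$ is familiar from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996) and from the approximate degree of the OR function (Nisan and Szegedy, 1994; Buhrman et al., 1999). For that function, a lower bound with exponent $mI(k/m)$ follows from Bogdanov et al. (2019). We borrow several tools from this literature, and our results for subset accuracy are close to it. Prediction, however, only requires comparing expected scores, and these may individually be impossible to estimate. The constants $2-\sqrt2$ and $1/2$ come from low-degree polynomials that bound the *difference* between the scores of two predictions.

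The article proceeds as follows. Section 2 defines the regret of order $k$ and relates it to surrogate losses. Section 3 analyzes low orders, and Section 4 gives a lower bound for high orders. A matching algorithm is presented in Section 5, followed by a discussion in Section 6. The proofs for Sections 2 to 4 are collected in an appendix.

## 2. Formal Statement of the Problem

We take a decision-theoretic point of view. An instance is fixed, and $P$ denotes the conditional distribution of its label set $Y$. For $M\in\{A,J,F\}$ we write $M_P(h)=\mathbb E_P[M(Y,h)]$ and $M_P^*=\max_hM_P(h)$.

**Definition 2.1** *The regret of a prediction $h$ under $P$ is $r_P(h)=M_P^*-M_P(h)$.*

We write $P\sim_kP'$ if $P(T\subseteq Y)=P'(T\subseteq Y)$ for all $T\subseteq[m]$ with $|T|\le k$. Equivalently, any $k$ labels have the same joint distribution under $P$ and $P'$. This holds if and only if every polynomial in $y_1,\dots,y_m$ of degree at most $k$ has the same expectation under both. A *rule of order $k$* assigns one prediction to each equivalence class of $\sim_k$. It knows all marginals of order $k$ exactly, and its running time is not restricted.

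**Definition 2.2** *The minimax regret of order $k$ is*

$$
R_M(m,k)=\sup_{\mathcal K}\ \min_{h\subseteq[m]}\ \max_{P\in\mathcal K}\ r_P(h),
$$

*where $\mathcal K$ ranges over the equivalence classes of $\sim_k$.*

This quantity is nonincreasing in $k$, and $R_M(m,m)=0$.

Many learning algorithms minimize a surrogate loss $\psi(y,w)\in\mathbb R$ over outputs $w$ in some set, and then apply a decoder $\tau(w)\subseteq[m]$. We say that $\psi$ has order $k$ if, for each $w$, it is a sum of terms that depend on at most $k$ labels each. The *regret floor* of $(\psi,\tau)$ is the supremum of $\limsup_nr_P(\tau(w_n))$ over all $P$ and all sequences with $\mathbb E_P[\psi(Y,w_n)]\to\inf_w\mathbb E_P[\psi(Y,w)]$. Calibration in the usual sense means that the floor is zero.

**Theorem 2.3** *The smallest regret floor of a surrogate loss of order $k$, over all output spaces and decoders, equals $R_M(m,k)$. It is attained by a convex loss.*

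The theorem covers the training losses of binary relevance, calibrated label ranking and RAkEL. It also covers maximum likelihood training of a conditional random field whose potentials involve at most $k$ labels, because the log-partition function does not depend on $y$. Our lower bounds thus apply to such a model even if it is decoded by exact maximization of the expected score.

## 3. Methods of Low Order

We begin with a lower bound that is common to the three measures. We then show that a single rule matches it, using first-order or second-order information only.

### 3.1 A Lower Bound for All Orders Below $\sqrt m$

**Theorem 3.1** *Let $M\in\{A,J,F\}$, and let $k\ge1$ and $L\ge2$ be integers with $m\ge1+L+L^3k^2$. Then*

$$
R_M(m,k)\ge\frac12-\frac1{\sqrt L}-\frac{15}L .
$$

The construction uses a small and a large label set, each of which occurs with probability $1/2$. One of the two is accompanied by many rare labels, which make it useless to predict that set. Marginals of order $k$ do not reveal which of the two is affected, and their sizes are too different for a compromise to score well on both.

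### 3.2 Subset Accuracy and the Jaccard Index

Given a class $\mathcal K$, the *optimistic rule* chooses a pair

$$
(P_0,h)\in\operatorname*{arg\,max}_{P'\in\mathcal K,\ h'\subseteq[m]}M_{P'}(h')
$$

and predicts $h$. The maximum exists because $\mathcal K$ is a polytope. This is the classical maximax criterion of decision theory. Although it plans for the best case, it turns out to be asymptotically optimal in the worst case.

**Theorem 3.2** *For $M\in\{A,J\}$, the optimistic rule of order one satisfies $r_P(h)\le\min\{M_P^*,1-M_P^*\}\le1/2$ for every $P$.*

For subset accuracy, the value $1/2$ agrees with the bound of Dembczyński et al. (2012) for the marginal modes. Theorem 3.1 shows that no method of order $o(\sqrt m)$ improves on it in the limit.

### 3.3 The F-measure

The F-measure behaves differently, in that the second order is strictly more useful than the first.

**Theorem 3.3** *For the F-measure and every $P$, the optimistic rule of order two satisfies $r_P(h)\le\min\{F_P^*,1-F_P^*\}\le1/2$. The optimistic rule of order one satisfies $r_P(h)\le2-\sqrt2$.*

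**Theorem 3.4** *No rule of order one does better in the limit, that is, $\lim_{m\to\infty}R_F(m,1)=2-\sqrt2$.*

If $k=o(\sqrt m)$, we may let $L\to\infty$ in Theorem 3.1. Together with monotonicity in $k$, this gives the following result.

**Corollary 3.5** *Let $k=o(\sqrt m)$, with $k\ge1$ for $M\in\{A,J\}$ and $k\ge2$ for $M=F$. Then $R_M(m,k)\to1/2$ as $m\to\infty$.*

Thus, a careful use of the marginals reduces the worst-case F-measure regret from one, its limit when independence is assumed, to about $0.586$. Pairs reduce it to $0.5$, and no further constant can be gained before the order reaches the scale $\sqrt m$.

## 4. Methods of High Order

Beyond $\sqrt m$, the regret is governed by how large a polynomial can be just outside a grid on which it is small. For integers $0\le j<N$ and real $x_0\le0$, define

$$
\kappa_{N,j}(x_0)=\max_{\rho\ne0,\ \deg\rho\le j}\ \frac{\rho(x_0)^2}{\sum_{x=1}^N\rho(x)^2},
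\qquad
\Gamma_{N,j}=\prod_{i=0}^j\frac{N+1+i}{N-i}.
$$

The next lemma collects consequences of the classical theory of Hahn polynomials. Discrete orthogonal polynomials have been applied to related extremal problems by Krasikov (2004).

**Lemma 4.1** *The following statements hold.*

1. $\kappa_{N,j}(x_0)\ge\kappa_{N,j}(0)=\Gamma_{N,j}-1$ *for all* $x_0\le0$.
2. $\kappa_{N,j}(-1)\le\big(1+\frac{j(j+1)}{N+1}\big)^2\kappa_{N,j}(0)$.
3. $N\,I(j/N)\le\frac12\ln\Gamma_{N,j}\le N\,I((j+1)/N)$.

**Theorem 4.2** *Let $M\in\{A,J,F\}$, $m\ge3$ and $1\le k<m$. Then*

$$
R_M(m,k)\ge\frac{2^{-m}}{160\,m^2}. \tag{1}
$$

*If moreover $K=k+3\lceil\sqrt m\,\rceil\le m-2$, then*

$$
R_M(m,k)\ge\frac{1}{100\,(1+K^2/m)}\exp\Big(-(m-2)\,I\Big(\frac K{m-2}\Big)\Big). \tag{2}
$$

By (1) and Theorem 2.3, a surrogate loss that is exactly calibrated for one of the three measures must contain an interaction of all $m$ labels.

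## 5. An Algorithm with the Optimal Exponent

We now give a rule that matches the exponent in Theorem 4.2. Let $1\le k<m$ and $\eta=(\Gamma_{m,k}-1)^{-1/2}$. By Lemma 4.1, for each $t\in\{0,\dots,m\}$ there is a polynomial $\rho_t$ of degree at most $k$ such that

$$
\rho_t(-t)=1,\qquad|\rho_t(x)|\le\eta\quad\text{for }x=1,\dots,m. \tag{3}
$$

Put $\hat A(y,h)=\rho_0(|y\triangle h|)$. For $t=|h|\ge1$, put

$$
\hat J(y,h)=|y\cap h|\,\frac{1-\rho_0(|y\cup h|)}{|y\cup h|},
\qquad
\hat F(y,h)=2|y\cap h|\,\frac{1-\rho_t(|y|)}{|y|+t}.
$$

For $h=\emptyset$ the three measures coincide, and we set $\hat J=\hat F=\hat A$.

**Theorem 5.1** *For $M\in\{A,J,F\}$, maximizing $\mathbb E_P[\hat M(Y,h)]$ over $h$ is a rule of order $k$, and its regret is at most*

$$
3e^{-mI(k/m)}\le3e^{-k^2/(2m)} .
$$

*Proof.* For fixed $h$, the quantities $|y|$, $|y\cap h|$, $|y\cup h|$ and $|y\triangle h|$ are affine in $y$. By (3), the quotient $(1-\rho_t(x))/(x+t)$ is a polynomial of degree at most $k-1$. Hence $\hat M(\cdot,h)$ has degree at most $k$, and the rule has order $k$.

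Next, $|\hat M-M|\le\eta$ everywhere. For $\hat A$ this is (3). For $h\ne\emptyset$ we have $J-\hat J=J\rho_0(|y\cup h|)$ and $F-\hat F=F\rho_t(|y|)$, and the arguments lie in $\{1,\dots,m\}$ whenever the score is nonzero. The regret is therefore at most $\min\{1,2\eta\}$.

If $\Gamma_{m,k}\ge2$, then $2\eta\le3\Gamma_{m,k}^{-1/2}$. Otherwise $1\le3\Gamma_{m,k}^{-1/2}$. Part 3 of Lemma 4.1 completes the proof. ∎

For the F-measure, no search over all $2^m$ predictions is needed. Once $|h|$ is fixed, $\hat F$ is linear in $h$, so the inner and outer maximization of the General F-measure Maximizer (Waegeman et al., 2013) apply. All required expectations are linear combinations of the constant one and the $mk$ moments listed below.

> **Algorithm 1** F-measure maximizer of order $k$
>
> **Input:** the moments $\mathbb E[Y_i|Y|^j]$ for $i\in[m]$ and $0\le j<k$.
>
> 1. For $i,t\in[m]$, compute $\hat\Delta_{it}=\mathbb E\big[2Y_i\,(1-\rho_t(|Y|))/(|Y|+t)\big]$.
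> 2. For $t\in[m]$, let $h^{(t)}$ contain the $t$ labels with the largest $\hat\Delta_{it}$, and let $V_t=\sum_{i\in h^{(t)}}\hat\Delta_{it}$.
> 3. Let $h^{(0)}=\emptyset$ and $V_0=\mathbb E[\rho_0(|Y|)]$.
> 4. Return the prediction $h^{(t)}$ with the largest $V_t$.

**Corollary 5.2** *Let $M\in\{A,J,F\}$ and $1\le k=k(m)<m$. Then $R_M(m,k)\to0$ if and only if $k/\sqrt m\to\infty$, and in that case*

$$
\ln R_M(m,k)=-(1+o(1))\,mI(k/m). \tag{4}
$$

*If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(m)$, the smallest $k$ with $R_M(m,k)\le\varepsilon$ is $(1+o(1))\sqrt{2m\ln(1/\varepsilon)}$.*

*Proof.* Along any subsequence with $k=O(\sqrt m)$, the right-hand side of (2) is eventually bounded away from zero.

Now let $k/\sqrt m\to\infty$. Theorem 5.1 gives the upper bound in (4). For those $m$ with $K\le m-2$, the lower bound follows from (2). Indeed, $K/k\to1$, the function $I(x)/x^2$ is positive and uniformly continuous, and $\ln(1+K^2/m)=o(k^2/m)$. For the remaining $m$ we have $k/m\to1$ and $I(k/m)\to\ln2$, so the lower bound follows from (1).

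For the last claim, apply (4) to the integers nearest to $(1\pm\delta)\sqrt{2m\ln(1/\varepsilon)}$ for fixed $\delta\in(0,1)$, and use monotonicity in $k$. ∎

## 6. Discussion

For the three standard non-decomposable measures, the worst-case value of label dependence does not grow gradually with its order. It reaches a plateau at order one or two, stays there until the order is proportional to $\sqrt m$, and then improves at the rate of a binomial tail. For a fixed regret tolerance, the F-measure and the Jaccard index need an order of the same magnitude as subset accuracy, even though they give credit for partially correct predictions.

The proof of Theorem 5.1 has two further consequences. First, any fitted model that reproduces the marginals of order $k$ gives every expected score to within $2\eta$, so exact inference under it has regret at most $4\eta$. Second, if $|Y|\le L$ almost surely and $k<L$, the grid in (3) can be shortened to $\{1,\dots,L\}$ for the F-measure. Algorithm 1 then has regret at most $3e^{-k^2/(2L)}$, regardless of $m$.

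Randomized predictions do not move the threshold $\sqrt m$. Our proofs of Theorems 3.1 and 4.2 bound the sum of the regrets under two equivalent distributions. Theorem 4.2 therefore holds unchanged for randomized rules, and Theorem 3.1 yields $1/4-o(1)$ for them. Neither lower bound depends on the convention for $0/0$.

We have not determined the exact plateau for randomized rules, nor the limiting regret for $k\sim c\sqrt m$. We also make no claim that the optimistic rule can be computed efficiently.

## Proofs of Theorems

**Theorem 2.3** *The smallest regret floor of a surrogate loss of order $k$ equals $R_M(m,k)$, and it is attained by a convex loss.*

*Proof.* Let $\psi$ have order $k$ and fix a class $\mathcal K$. The function $w\mapsto\mathbb E_P[\psi(Y,w)]$ is the same for all $P\in\mathcal K$. Take a minimizing sequence and pass to a subsequence on which $\tau(w_n)$ equals a fixed $h$. The floor is then at least $\max_{P\in\mathcal K}r_P(h)$. Taking the supremum over $\mathcal K$ shows that it is at least $R_M(m,k)$.

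Conversely, let $\mu(P)=(P(T\subseteq Y))_{|T|\le k}$ and

$$
\psi(y,w)=\sum_{|T|\le k}\big(w_T-\mathbb 1[T\subseteq y]\big)^2 .
$$

The decoder projects $w$ onto the polytope of all vectors $\mu(P')$ and returns a minimax prediction for the resulting class. Under $P$, every minimizing sequence converges to $\mu(P)$, and so do its projections $\mu_n$.

By the error bound of Hoffman (1952), the distance to a nonempty polyhedron is at most the constraint violation times a constant that depends only on the constraint matrix. Hence there are distributions $P_n\to P$ with $\mu(P_n)=\mu_n$. It follows that $r_P(\tau(w_n))\le R_M(m,k)+2\|P-P_n\|_1$, and the last term tends to zero. ∎

**Theorem 3.1** *If $k\ge1$, $L\ge2$ and $m\ge1+L+L^3k^2$, then $R_M(m,k)\ge\frac12-L^{-1/2}-15/L$.*

*Proof.* We first construct two distributions on the integers with matching moments, using a variant of the dual polynomial of Špalek (2008). On the $k+2$ nodes $0,1,L,4L,\dots,k^2L$, let $\nu(x)$ be proportional to $1/\prod_{x'\ne x}(x-x')$ and normalized by $\nu(0)=1$. These are the weights of a divided difference of order $k+1$. Thus $\nu$ annihilates all polynomials of degree at most $k$, and $\nu(1)<0$.

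Since $\prod_{j\in[k]\setminus\{i\}}|i^2-j^2|=(k+i)!\,(k-i)!/(2i^2)$, we obtain

$$
|\nu(Li^2)|=\frac{2\,(k!)^2}{(k+i)!\,(k-i)!\,(Li^2-1)}\le\frac4{Li^2}.
$$

These values sum to less than $7/L$. Normalizing the positive and negative parts of $\nu$ gives distributions $U$ and $V$ with the same first $k$ moments, such that $U(0)\ge1-7/L$ and $V(0)=0$.

Partition $[m]$ into $C_1=\{1\}$, a set $C_2$ of size $L$, and a set $D$ of size at least $L^3k^2$. Draw $X\sim U$ and let $Z_U$ be a uniformly random subset of $D$ of size $L^2X$. Define $Z_V$ likewise. Given $X$, the probability of containing a fixed $T\subseteq D$ is a polynomial in $X$ of degree $|T|$. Hence $Z_U$ and $Z_V$ have the same marginals of order $k$. In particular, each label belongs to $Z_V$ with probability at most $7/L$, although $|Z_V|\ge L^2$ always.

Consider the following two distributions, which satisfy $P_1\sim_kP_2$.

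| | with probability $1/2$ | with probability $1/2$ |
|---|---|---|
| $P_1$ | $C_1\cup Z_U$ | $C_2\cup Z_V$ |
| $P_2$ | $C_1\cup Z_V$ | $C_2\cup Z_U$ |

Predicting $C_i$ shows that $M^*_{P_i}\ge\frac12-\frac7{2L}$. For $h\ne\emptyset$ and $i\in\{1,2\}$,

$$
\mathbb E[F(C_i\cup Z_V,h)]\le\frac{2L}{L^2}+\frac{2\,\mathbb E|h\cap Z_V|}{|h|}\le\frac{16}L,
\qquad
\mathbb E[F(C_i\cup Z_U,h)]\le F(C_i,h)+\frac7L .
$$

For $h=\emptyset$ both expectations are zero. As $M\le F$, it follows that

$$
r_{P_i}(h)\ge\frac12-\frac{15}L-\frac12F(C_i,h).
$$

If $|h|\ge\sqrt L$, then $F(C_1,h)\le2/\sqrt L$. Otherwise $F(C_2,h)\le2/\sqrt L$. This proves the claim. ∎

The upper bounds of Section 3 rest on the following observation.

**Lemma A.1** *Let $h$ be the optimistic prediction for a class $\mathcal K$ of order $k$, let $P\in\mathcal K$, and let $g$ maximize $M_P$. Suppose that a polynomial $q$ of degree at most $k$ and constants $\alpha>0$, $\beta\ge0$ satisfy*

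$$
M(y,g)-M(y,h)\le q(y)\le\alpha\,(1-M(y,h))+\beta\qquad\text{for all }y. \tag{5}
$$

*Then $r_P(h)\le\min\{M_P^*,\ \alpha(1-M_P^*)+\beta\}$.*

*Proof.* The first bound holds because $M\ge0$. For the second,

$$
r_P(h)\le\mathbb E_P[q]=\mathbb E_{P_0}[q]\le\alpha(1-M_{P_0}(h))+\beta,
$$

and $M_{P_0}(h)\ge M_P^*$ by the choice of $(P_0,h)$. ∎

In applying the lemma we may assume $g\ne h$, since the regret is zero otherwise.

**Theorem 3.2** *For $M\in\{A,J\}$, the optimistic rule of order one has regret at most $\min\{M_P^*,1-M_P^*\}$.*

*Proof.* We verify (5) with an affine $q$, $\alpha=1$ and $\beta=0$. For subset accuracy, fix $i\in g\triangle h$ and take $q(y)=\mathbb 1[i\in y\triangle h]$. Then $\mathbb 1[y=g]\le q(y)\le\mathbb 1[y\ne h]$.

For the Jaccard index, take

$$
q(y)=\frac{|(y\triangle h)\cap(g\cup h)|}{|g\cup h|}.
$$

We use the min-hash representation (Broder, 1997). Order the labels uniformly at random, let $e(y)$ be the first element of $y$, and let $e(\emptyset)$ be a dummy symbol that comes last. Then $J(y,h)=\Pr[e(y)=e(h)]$. With $i=e(g\cup h)$, we also have $q(y)=\Pr[i\in y\triangle h]$.

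Suppose that $i\in y\triangle h$. If $i\in h\setminus y$, then $e(h)=i\notin y$. If $i\in y\setminus h$, then $e(y)$ comes no later than $i$, while $e(h)$ comes later. In both cases $e(y)\ne e(h)$, so $q(y)\le1-J(y,h)$.

Next, suppose that $e(y)=e(g)\ne e(h)$. If $i=e(g)$, then $i\in y\setminus h$. Otherwise $i=e(h)$ precedes $e(y)$, so $i\in h\setminus y$. Therefore

$$
J(y,g)-J(y,h)\le\Pr[e(y)=e(g)\ne e(h)]\le q(y).\qquad∎
$$

**Theorem 3.3** *For the F-measure, the optimistic rule has regret at most $\min\{F_P^*,1-F_P^*\}$ at order two, and at most $2-\sqrt2$ at order one.*

*Proof.* For order two, we establish (5) with a quadratic $q$ and $(\alpha,\beta)=(1,0)$. For order one, we establish it with an affine $q$ and

$$
\alpha(\sqrt2-1)+\beta\le2-\sqrt2. \tag{6}
$$

This suffices, because either $F_P^*\le2-\sqrt2$ or $1-F_P^*<\sqrt2-1$. Put

$$
\sigma=\max_{0\le x\le1}\frac{x(1-x)}{1+x}=3-2\sqrt2,
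$$

and note that $(\alpha,\beta)=(1,\sigma)$ satisfies (6). With $n=|h|+|g|>0$, define

$$
u=\frac{|h|}n,\quad v=\frac{|g|}n,\quad a=\frac{|y\cap h|}n,\quad b=\frac{|(y\cap g)\setminus h|}n,\quad s=\frac{|y|}n .
$$

Thus $u+v=1$, $0\le a\le u$, $0\le b\le v$ and $s\ge a+b$. Both $a$ and $b$ are linear in $y$, and $q$ will be a polynomial in these two quantities.

*Step 1: empty predictions.* If $g=\emptyset$, the left-hand side of (5) is at most $\mathbb 1[y=\emptyset]\le(1-a)^2\le1-a$. Moreover,

$$
1-F(y,h)\ge\frac{1-a}{1+a}\ge\max\{(1-a)^2,\ 1-a-\sigma\}.
$$

So we may take $q=(1-a)^2$ at order two and $q=1-a$ at order one.

If $h=\emptyset$, the left-hand side is at most $2b/(1+b)\le\min\{2b-b^2,\ b+\sigma\}$. Moreover, $1-F(y,h)=\mathbb 1[y\ne\emptyset]\ge2b-b^2\ge b$. So we may take $q=2b-b^2$ and $q=b+\sigma$, respectively. From now on, $u,v>0$.

*Step 2: notation.* Since $|y\cap g|/n\le\min\{v,a+b\}$, we have

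$$
F(y,g)-F(y,h)\le G(a,b,s):=\frac{2\min\{v,a+b\}}{v+s}-\frac{2a}{u+s},
$$

$$
1-F(y,h)\ge\Lambda(a,b):=1-\frac{2a}{u+a+b}\in[0,1].
$$

Let $d=u-a+b\ge0$, $z=v-a-b\in[-u,v]$ and $G_0(a,b)=G(a,b,a+b)$. Direct substitution gives

$$
d=\Lambda(1-z),\qquad G_0=\Lambda-\frac{|z|}{2v-z}=d+\Lambda z-\frac{|z|}{2v-z}. \tag{7}
$$

*Step 3: removing the labels outside $g\cup h$.* Call a function $q$ on $[0,u]\times[0,v]$ *admissible* if it is nonnegative, is concave and nondecreasing in $b$, and satisfies $q\ge G_0$. We claim that an admissible $q$ satisfies $q(a,b)\ge G(a,b,s)$ for all $s\ge a+b$.

If $u\ge v$, then $(v+s)G$ is nonincreasing in $s$. Hence $G\le\max\{0,G_0\}\le q$.

If $u<v$, fix $a$ and $s$, and put $b_0=\min\{s,v\}-a\ge0$. As a function of $b$, the quantity $G$ is affine on $[0,b_0]$ and constant on the feasible values beyond $b_0$. It is therefore enough to check $b=0$ and $b=b_0$. At $b=0$ we have $G\le0\le q$. At $b=b_0$ we have $G=G_0$ if $s\le v$. If $s>v$, then

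$$
G_0(a,b_0)-G(a,b_0,s)=(s-v)\Big(\frac1{v+s}-\frac{2a}{u+s}\Big).
$$

This is nonnegative, because $a\le u<1/2$ and

$$
u+s-2a(v+s)=s(1-2a)+u-2av\ge1-4av\ge1-4uv\ge0 .
$$

The claim follows. It remains to find admissible polynomials with $q\le\alpha\Lambda+\beta$.

*Step 4: order two.* Take

$$
q=(1-a)^2-(v-b)^2=d(1+z)=\Lambda(1-z^2).
$$

Then $0\le q\le\Lambda$, and $q$ is concave and nondecreasing in $b\in[0,v]$. Furthermore, $|z|(2v-z)=|v^2-(a+b)^2|\le1$, so that $\Lambda z^2\le|z|/(2v-z)$. By (7), this means $q\ge G_0$. The first statement is proved.

*Step 5: order one.* By (7), we have $G_0\le d$ for $z\le0$, and

$$
G_0\le d+z\Big(1-\frac1{2v-z}\Big)\qquad\text{for }z\ge0. \tag{8}
$$

We distinguish three cases. In each of them, $q$ is affine, nonnegative and nondecreasing in $b$.

(i) Let $u\ge1/2$ and take $q=d$. For $z\ge0$ we have $0<2v-z\le1$, so $q$ is admissible by (8). By (7), $q-\Lambda=-\Lambda z$, which is nonpositive for $z\ge0$. For $z<0$, the inequality $b\le v$ gives $a\ge|z|$. Hence $\Lambda\le(1-|z|)/(1+|z|)$ and $-\Lambda z\le\sigma$. Thus $q\le\Lambda+\sigma$.

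(ii) Let $1/3\le u<1/2$ and take $q=d+\sigma(v-b)/v$. For $z\ge0$ we have $z\le v-b$ and

$$
1-\frac1{2v-z}\le\frac{v-1/2}v\le\frac1{6v}<\frac\sigma v ,
$$

so $q$ is admissible. Since $\Lambda$ is concave in $b$, it suffices to check $q\le\Lambda+\sigma$ at the two endpoints. At $b=0$ it reads $u-a\le(u-a)/(u+a)$, which holds because $u+a\le1$. At $b=v$ it reads $1-a\le(1-a)/(1+a)+\sigma$, which holds by the definition of $\sigma$.

(iii) Let $u<1/3$ and take $q=d+\beta$ with $\beta=(\sqrt{2v}-1)^2$. Writing $x=2v-z$, the last term of (8) equals $2v+1-x-2v/x\le\beta$, so $q$ is admissible. Also $d=\Lambda(1-z)\le(1+u)\Lambda$, so we may take $\alpha=1+u$. The left-hand side of (6) becomes

$$
(1+u)(\sqrt2-1)+3-2u-2\sqrt{2-2u}.
$$

This function of $u$ is convex. It equals $2-\sqrt2$ at $u=0$, and it is below $0.577<2-\sqrt2$ at $u=1/3$. Hence (6) holds. ∎

**Theorem 3.4** $\lim_{m\to\infty}R_F(m,1)=2-\sqrt2$.

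*Proof.* The upper bound is Theorem 3.3. For the lower bound, let $L\ge3$ and $m\ge1+L+L^3$. Partition $[m]$ into $\{1\}$, a set $C$ of size $L$, and a set $D$. Put $c=\lfloor(\sqrt2-1)L\rfloor$ and $p=c/L$, and define two distributions.

- Under $P_1$, we have $Y=\{1\}$ with probability $1-p$. Otherwise $Y=\{1\}\cup C\cup Z$, where $Z$ is a uniformly random subset of $D$ of size $L^2$.
- Under $P_2$, we have $Y=\{1\}\cup C'\cup Z'$. Here $C'$ is a uniformly random subset of $C$ of size $c$. Independently, $Z'=D$ with probability $pL^2/|D|\le1/L$, and $Z'=\emptyset$ otherwise.

In both cases the labels in the three parts have marginal probabilities $1$, $p$ and $pL^2/|D|$, so $P_1\sim_1P_2$. Predicting $\{1\}$ and $C$, respectively, gives

$$
F^*_{P_1}\ge1-p,\qquad F^*_{P_2}\ge\Big(1-\frac1L\Big)\frac{2c}{L+c+1}.
$$

Both bounds tend to $2-\sqrt2$ as $L\to\infty$. If $|h|\ge\sqrt L$, then

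$$
F_{P_1}(h)\le\frac2{\sqrt L}+\frac{2(L+1)}{L^2}+\frac{2\,\mathbb E|h\cap Z|}{|h|}=O(L^{-1/2}).
$$

If $|h|<\sqrt L$, then $F_{P_2}(h)\le2\sqrt L/c=O(L^{-1/2})$. Letting $L$ grow with $m$ completes the proof. ∎

**Proof of Lemma 4.1.** We use the Hahn polynomials with both parameters equal to zero,

$$
Q_i(x)=\sum_{l=0}^i\frac{(-i)_l\,(i+1)_l\,(-x)_l}{(l!)^2\,(1-N)_l},\qquad0\le i<N,
$$

where $(\cdot)_l$ is the rising factorial. Let $\pi_i=\prod_{l=1}^i\frac{N+l}{N-l}$. These polynomials are orthogonal for the counting measure on $\{0,\dots,N-1\}$, with $\|Q_i\|^2=N\pi_i/(2i+1)$, and they satisfy the identity

$$
i(i+1)Q_i(x)=(x+1)(x-N+1)\big[Q_i(x+1)-Q_i(x)\big]+x(x-N)\big[Q_i(x-1)-Q_i(x)\big] \tag{9}
$$

(Koekoek et al., 2010, Section 9.5). Expanding $\rho(x)$ in the basis $Q_i(x-1)$ and applying the Cauchy–Schwarz inequality gives

$$
\kappa_{N,j}(x_0)=\sum_{i=0}^j\frac{Q_i(x_0-1)^2}{\|Q_i\|^2}.
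$$

The zeros of $Q_i$ are real and lie in $[0,N-1]$, so $\kappa_{N,j}(x_0)\ge\kappa_{N,j}(0)$ for $x_0\le0$. The Chu–Vandermonde identity gives $Q_i(-1)=\pi_i$. With $\Gamma_{N,-1}=1$, we have

$$
\Gamma_{N,i}=\pi_i\,\frac{N+1+i}N,\qquad\Gamma_{N,i-1}=\pi_i\,\frac{N-i}N .
$$

The $i$-th term of $\kappa_{N,j}(0)$ is therefore $(2i+1)\pi_i/N=\Gamma_{N,i}-\Gamma_{N,i-1}$. Summing proves part 1.

Setting $x=-1$ in (9) yields $Q_i(-2)=\big(1+\frac{i(i+1)}{N+1}\big)Q_i(-1)$, which proves part 2.

Finally,

$$
\frac12\ln\Gamma_{N,j}=\sum_{i=0}^j\operatorname{artanh}\frac{2i+1}{2N+1},
\qquad
\frac iN\le\frac{2i+1}{2N+1}\le\frac{i+1/2}N .
$$

Since $\operatorname{artanh}$ is increasing and convex on $[0,1)$, its right Riemann sums are at least its integral and its midpoint sums are at most its integral. This proves part 3. ∎

**Theorem 4.2** *For $m\ge3$ and $1\le k<m$, the bound (1) holds. If $K=k+3\lceil\sqrt m\,\rceil\le m-2$, the bound (2) holds as well.*

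*Proof.* Let $h_1=\{1\}$, $h_2=\{1,2\}$ and $f(y)=M(y,h_1)-M(y,h_2)$. Let $E$ be the smallest uniform error with which a polynomial of degree at most $k$ approximates $f$ on $\{0,1\}^m$.

*Step 1: $R_M(m,k)\ge E/40$.* We may assume $E>0$. By linear programming duality, there is a signed measure of total variation norm one that annihilates all polynomials of degree at most $k$ and integrates $f$ to $E$. Its total mass is zero, so it equals $(U_+-U_-)/2$ for distributions $U_+\sim_kU_-$. Define

$$
P_\pm=\tfrac{19}{20}\big(\theta\,\delta_{h_1}+(1-\theta)\,\delta_{h_2}\big)+\tfrac1{20}U_\pm,
\qquad\bar P=\tfrac12(P_++P_-),
$$

where $\delta_y$ is the point mass at $y$. Since $f(h_1)=-f(h_2)\ge1/3$ and $|f|\le1$, we can choose $\theta$ with $|2\theta-1|\le3/19$ such that $\mathbb E_{\bar P}[f]=0$. Then $P_+\sim_kP_-$ and $\mathbb E_{P_\pm}[f]=\pm E/20$. The coefficient of $\delta_{h_2}$ is at least $2/5$.

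Every $h\notin\{h_1,h_2\}$ satisfies $M(h_1,h)\le M(h_1,h_2)$ and $M(h_2,h)\le4/5$. Hence

$$
M_{\bar P}(h_2)-M_{\bar P}(h)\ge\tfrac25\cdot\tfrac15-\tfrac1{20}>0,
$$

so $h_1$ and $h_2$ are both optimal under $\bar P$. Consequently, for every $h$,

$$
r_{P_+}(h)+r_{P_-}(h)\ge M_{P_+}(h_1)+M_{P_-}(h_2)-2M_{\bar P}(h_1)=-\mathbb E_{P_-}[f]=\frac E{20}.
$$

*Step 2: proof of (1).* The parity function is orthogonal to all polynomials of degree less than $m$. Therefore $E\ge2^{-m}\big|\sum_y(-1)^{|y|}f(y)\big|$. For $M=A$ the sum equals $-2$. For the other measures we use

$$
\sum_{j=0}^{m-1}\binom{m-1}j\frac{(-1)^j}{j+1+t}=\int_0^1x^t(1-x)^{m-1}dx=\frac{t!\,(m-1)!}{(m+t)!}.
$$

For $M=J$, the prediction $h_1$ contributes $-1/m$. The prediction $h_2$ contributes zero, because $J(\cdot,h_2)$ contains no monomial with both $y_1$ and $y_2$. For $M=F$ and $|h|=t\ge1$, we have $\sum_y(-1)^{|y|}F(y,h)=-2t\cdot t!\,(m-1)!/(m+t)!$, so the sum equals

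$$
-\frac{2(m-2)}{m(m+1)(m+2)}.
$$

In all three cases the absolute value is at least $1/(4m^2)$ for $m\ge3$. Step 1 now gives (1).

*Step 3: proof of (2).* Let $N=m-2$. Restrict a best approximation of $f$ to the sets $y=\{1\}\cup Z$ with $Z\subseteq\{3,\dots,m\}$, and average it over all $Z$ of a given size. A monomial in $l$ distinct labels of $Z$ averages to a polynomial of degree $l$ in $|Z|$. We thus obtain a univariate polynomial $p$ of degree at most $k$ such that, for $j=0,\dots,N$, the value $p(j)$ is within $E$ of

$$
\mathbb 1[j=0],\qquad\frac1{(j+1)(j+2)},\qquad\frac2{(j+2)(j+3)}
$$

for $M=A$, $J$ and $F$, respectively. Define $\rho$ and $x_0$ as follows.

| $M$ | $\rho(x)$ | $x_0$ |
|---|---|---|
| $A$ | $p(x)$ | $0$ |
| $J$ | $1-x(x+1)\,p(x-1)$ | $-1$ |
| $F$ | $1-\frac12(x+1)(x+2)\,p(x-1)$ | $-1$ |

In each case $\deg\rho\le k+2$, $\rho(x_0)\ge1-E$, and $|\rho(x)|\le E\,(x-x_0)^2$ for $x=1,\dots,N$.

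We remove the growth in $x$ with a Fejér-type factor. Let $\ell=\lceil\sqrt m\,\rceil$, let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put

$$
\phi(x_0+\xi)=\frac{m\,\big(1-T_\ell(1-2\xi/m)\big)}{2\ell^2\xi}.
$$

This is a polynomial of degree $\ell-1$. It satisfies $\phi(x_0)=1$ because $T_\ell'(1)=\ell^2$, and $|\phi(x_0+\xi)|\le1/\xi$ for $0<\xi\le m$. The product $\rho\phi^3$ therefore has degree at most $K-1<N$, and

$$
\sum_{x=1}^N\big(\rho(x)\phi(x)^3\big)^2\le E^2\sum_{\xi\ge1}\xi^{-2}\le2E^2 .
$$

The definition of $\kappa$ now gives $1-E\le E\sqrt{2\kappa_{N,K-1}(x_0)}$. By Lemma 4.1 and $(K-1)/(m-1)\le K/m$,

$$
\sqrt{\kappa_{N,K-1}(x_0)}\le\big(1+K^2/m\big)\,e^{N\,I(K/N)} .
$$

It follows that

$$
E\ge\frac{e^{-N\,I(K/N)}}{(1+\sqrt2)(1+K^2/m)} .
$$

Since $40(1+\sqrt2)<100$, Step 1 gives (2). ∎
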